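\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}[Thm]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\intercal}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\title[Sample complexity of LQR with multiplicative noise]{Learning Controllers for
Linear Quadratic Systems with Bounded Multiplicative Noise Can Require
$2^{\Omega(n^2)}$ Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
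Gravell, Mohajerin Esfahani and Summers showed that model-free policy gradient solves the
linear quadratic regulator (LQR) problem with multiplicative noise using a number of
samples polynomial in the problem data and in a constant $z$, which bounds the ratio of
realized to expected rollout cost. We show that no algorithm has a polynomial guarantee
with a bound on the noise in place of $z$. There are systems with $n$ states, one input,
two Rademacher noises, identity initial covariance and a known stabilizing gain of
polynomial cost on which every learner needs $2^{n^2/4-2n}$ samples to come within a factor
two of the optimal cost. This holds with exact state measurements and unrestricted inputs.
We also prove an upper bound that is exponential only in the dimension $d$ of the space of
quadratic forms vanishing on the initial distribution. For initial states drawn from a
sphere, a hypercube or the coordinate axes, where $d=0$, $n-1$ and $n(n-1)/2$, the minimax
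number of samples for accuracy $\epsilon$ and failure probability $\mu$ is
$\Lambda^{\Theta(d+1)}\epsilon^{-1}\log(1/\mu)$. Here $\Lambda$ bounds the problem data,
and $\Lambda$ and $1/\epsilon$ exceed fixed polynomials in $n$.
\end{abstract}

\maketitle

\section{Introduction}

One reason for the prominence of LQR in the theory of reinforcement learning is that its
sample complexity is well behaved. If the data excite every direction of the state space
and the cost is moderate, polynomially many samples suffice, both for model-based methods
\cite{Dean} and for policy gradient \cite{Fazel}. Multiplicative noise \cite{Wonham} is a
natural test of how far this principle extends, since it describes randomly varying dynamics
while keeping the optimal controller linear.

Gravell, Mohajerin Esfahani and Summers \cite{GMS} carried the analysis of policy gradient
over to this setting. Their model-free result \cite[Theorem 5.1]{GMS} asks that the initial
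state be bounded with covariance $\Sigma_0\succ0$, and that the cost of a rollout almost
surely be at most $z$ times its expectation over the noise. The number of samples is
polynomial in the problem data and $z$, and the condition on $z$ is interpreted there as a
bounded support assumption. However, bounded noise compounds over time, so $z$ may be
exponential in the rollout length. Can a better analysis, or a better algorithm, replace
$z$ by a bound on the noise?

We show that it cannot. Under multiplicative noise, the covariance of the next state is a
linear function of the matrix $x_tx_t^\T$. The condition $\Sigma_0\succ0$ makes the initial
states span $\mathbb{R}^n$, but the matrices $x_0x_0^\T$ may miss on the order of $n^2$
directions. A missing direction can be reached only by exponentially rare trajectories and
still decide which controllers are good, because those trajectories are exponentially large.

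\subsection{Related literature}

Learning with multiplicative noise has mainly been studied through upper bounds. Xing et
al.\ \cite{Xing} identify the moment dynamics from multiple rollouts under excitation and
controllability conditions. Coppens and Patrinos obtain suboptimality inversely
proportional to the sample size, first with observed noise \cite{CP20} and then from state
trajectories \cite{CP22}. These results do not determine the worst-case dependence on $n$
when the only excitation assumed is $\Sigma_0\succ0$.

The closest lower bounds concern systems without multiplicative noise. Tsiamis and Pappas
\cite{TP} and Tsiamis et al.\ \cite{TZMMP} showed that identification and stabilization can
require $\exp(\Omega(n))$ samples when additive noise has low rank and input energy is
limited. They also gave upper bounds exponential in the controllability index. Other
obstructions of order $\exp(n)$ come from the difficulty of stabilizing nearby systems with
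one gain \cite{Zeng}, from transient costs \cite{CH}, and from large Riccati solutions
\cite{Ziemann}. In our main example the inputs are unrestricted, the Riccati solution and
the optimal aggregate state covariance have polynomial condition numbers, and the exponent
is quadratic in $n$. We know of no earlier superpolynomial lower bound for LQR with bounded
multiplicative noise and polynomially bounded data.

Several ingredients are borrowed. Reducing stabilization to a test of one sign follows
\cite{TZMMP}. Our construction resembles the combination locks of reinforcement learning
\cite{KS}, with the noise rather than the learner entering the combination. Cycles of
coprime lengths are a standard device for unary automata \cite{Chrobak}, and the gap between
mean-square and sample-path behavior is classical \cite{Kozin}. The upper bound uses the
state--input moment dynamics of \cite{CP22}, gradient domination \cite{Fazel,GMS}, and
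median-of-means estimation \cite{NY,HS}. Its $1/\epsilon$ rate is the familiar fast rate of
certainty equivalence \cite{Mania,CP20}.

\subsection{Our contributions}

After formulating the problem in \S\ref{sec:model}, we construct in \S\ref{sec:register} a
subsystem that conceals part of the noise covariance. This leads to the following results.
\begin{itemize}
\item In \S\ref{sec:rad} we prove that approximating the optimal cost within a factor two
can require $2^{n^2/4-2n}$ samples under Rademacher noise. The same is true of finding a
mean-square stabilizing gain (Theorem \ref{thm:rad}).
\item In \S\ref{sec:fine} we give lower bounds that track the noise bound, the accuracy and
the confidence (Theorem \ref{thm:fine}). In \S\ref{sec:gauss} we show that an exponential
lower bound persists under Gaussian noise (Theorem \ref{thm:gauss}).
\item In \S\ref{sec:upper} we prove an upper bound that does not involve $z$ (Theorem
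\ref{thm:upper}). For three standard initial distributions it matches the lower bounds up to
a constant in the exponent. The sample complexity grows with the noise bound $b$ as $b^2$,
$b^{2n-O(1)}$ and $b^{n^2-O(n)}$ in the three cases (Corollary \ref{cor}).
\end{itemize}

\section{Learning Control of Linear Systems with Multiplicative Noise}\label{sec:model}

Consider the dynamics
\begin{equation}\label{eq:sys}
x_{t+1}=\widetilde A_tx_t+\widetilde B_tu_t=M_t\zeta_t,\qquad
M_t=[\widetilde A_t\ \ \widetilde B_t],\qquad \zeta_t=(x_t,u_t)\in\mathbb{R}^{n+m},
\end{equation}
where the matrices $M_t$ are i.i.d.\ and independent of $x_0\sim\cP_0$. The feedback
$u_t=Kx_t$ has cost
\[
C(K)=\E\sum_{t=0}^\infty\big(x_t^\T Qx_t+u_t^\T Ru_t\big).
\]
We normalize so that $\Sigma_0=\E[x_0x_0^\T]=I$, $Q\succeq I$ and $R\succeq I$. A gain is
mean-square stabilizing exactly when its cost is finite. Since $C$ is lower semicontinuous
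and $C(K)\ge\|K\|_F^2$, a minimizer $K^*$ exists. All but one of our examples have the
scalar-noise form used in \cite{GMS},
\begin{equation}\label{eq:scalar}
x_{t+1}=\Big(A+\sum_i\delta_{ti}A_i\Big)x_t+Bu_t,
\end{equation}
with mutually independent zero-mean noises $\delta_{ti}$. Throughout, $\|\cdot\|$ is the
Euclidean or induced norm, and matrices carry the Frobenius inner product.

\subsection{Learners and Sample Complexity}

A \emph{learner with $N$ samples} knows $\cP_0$, $Q$ and $R$, observes $N$ transitions of
\eqref{eq:sys}, and outputs a gain. It sees every state exactly. Before each transition it
may reset the state to a fresh draw from $\cP_0$, and it then applies any input. Its choices
may be randomized and may depend on the whole past. The model-free method of \cite{GMS} is
such a learner, with $N$ the total length of its rollouts.

For $b\ge1$, let $\mathfrak S(b,\Lambda)$ be the class of systems with
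\[
\|M_t\|\le b\ \text{ almost surely},\qquad \|\E[M_t^\T M_t]\|\le\Lambda,\qquad
C(K^*)\le\Lambda .
\]
The \emph{minimax sample complexity} $N^*$ is the least $N$ for which some learner achieves
$C(K)-C(K^*)\le\epsilon$ with probability at least $1-\mu$ on every system in this class.

\subsection{The Defect of the Initial Distribution}

Define
\[
\cH=\{X=X^\T:\ x_0^\T Xx_0=0\text{ almost surely}\},\qquad d=\dim\cH .
\]
We call $d$ the \emph{defect} of $\cP_0$. For the upper bound we assume
\begin{equation}\label{eq:P0}
\Lambda\ge n+m,\qquad \|x_0\|^2\le\Lambda,\qquad
\E(x_0^\T Xx_0)^2\ge\Lambda^{-1}\|X\|_F^2\quad\text{for symmetric }X\perp\cH .
\end{equation}
Every bounded distribution satisfies \eqref{eq:P0} for large enough $\Lambda$.

\begin{Ex}[Sphere, cube and axes]\label{ex:three}
The uniform distributions on the following sets all have $\Sigma_0=I$ and
$\|x_0\|=\sqrt n$, so they satisfy the initial state assumptions of \cite{GMS} with the same
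constants.
\begin{center}
\begin{tabular}{llll}
 & support & $\cH$ & $d$\\ \hline
sphere & $\{x:\|x\|=\sqrt n\}$ & $\{0\}$ & $0$\\
cube & $\{\pm1\}^n$ & traceless diagonal matrices & $n-1$\\
axes & $\{\pm\sqrt n\,e_i\}_{i\le n}$ & matrices with zero diagonal & $n(n-1)/2$
\end{tabular}
\end{center}
The values of $\E(x_0^\T Xx_0)^2$ are, respectively,
\[
\tfrac{n}{n+2}\big((\Tr X)^2+2\|X\|_F^2\big),\qquad
(\Tr X)^2+2\sum_{i\ne j}X_{ij}^2,\qquad n\sum_iX_{ii}^2 .
\]
For $n\ge2$ each is at least $\|X\|_F^2$ on $\cH^\perp$. Thus \eqref{eq:P0} holds whenever
$\Lambda\ge n+m$.
\end{Ex}

\section{A Subsystem that Conceals the Noise Covariance}\label{sec:register}

Until \S\ref{sec:gauss} we fix $n\ge8$ and write
\[
r=n-3,\qquad \gamma=1-n^{-2},\qquad k=\lfloor(n-4)/2\rfloor,\qquad T=k(k+1).
\]
Then $2k+1\le r$ and $(n-3)(n-5)/4\le T\le n^2/4$. Also $\gamma^j\ge1/2$ for $j\le n^2/2$.
The letter $\delta$ denotes a uniformly random sign.

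\subsection{Registers and Indistinguishability}

A \emph{register} consists of a matrix $U\in\mathbb{R}^{r\times r}$, a matrix $V$ with $r$
rows, and two random vectors $h^+,h^-\in\mathbb{R}^r$ with symmetric laws, such that
$\|U\|\le1$, $\|V\|\le1$ and $\|h^\pm\|^2\le2$. Given $p\in(0,1/2]$ and $\theta\in[-1,1]$,
it has input $s_t$, content $y_t\in\mathbb{R}^r$ and output $w_t\in\mathbb{R}$, related by
\begin{equation}\label{eq:reg}
\begin{aligned}
y_{t+1}&=\xi_t\sqrt{\gamma/p}\;Uy_t+(1-\xi_t)(1-p)^{-1/2}\,Vs_t,\\
w_{t+1}&=(2p)^{-1/2}\big(\chi_t^+\langle h_t^+,y_t\rangle+\chi_t^-\langle h_t^-,y_t\rangle\big).
\end{aligned}
\end{equation}
Here $\xi_t$ and $\chi_t^\pm$ are Bernoulli with means $p$ and $p(1\pm\theta)$, the
$h_t^\pm$ are copies of $h^\pm$, and all of these are independent. The coin $\xi_t$ either
advances and amplifies the content or overwrites it. The variables $s_t,y_t,w_t$ will be
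parts of the state. All state coordinates other than $y_t,w_t$ will follow deterministic
linear rules that do not involve $\theta$.

The second moments do not depend on $p$. With
\[
H_\theta=\tfrac{1+\theta}2\E[h^+h^{+\T}]+\tfrac{1-\theta}2\E[h^-h^{-\T}],
\qquad \Tr H_\theta\le2,
\]
we have, for every symmetric $X$,
\begin{equation}\label{eq:mom}
\E[w_{t+1}^2\mid x_t]=y_t^\T H_\theta y_t,\qquad
\E[y_{t+1}^\T Xy_{t+1}\mid x_t]=\gamma\,y_t^\T U^\T XUy_t+s_t^\T V^\T XVs_t .
\end{equation}

Call $y$ \emph{neutral} if $\langle h^+,y\rangle$ and $\langle h^-,y\rangle$ have the same
law. Multiples of a neutral vector are neutral. The register has \emph{depth $L$} for
$\cP_0$ if, for each $0\le j<L$, the vector $U^jy_0$ is almost surely neutral and $U^jVs$ is
neutral for every $s$.

\begin{Lem}[Indistinguishability]\label{lem:hide}
Suppose the register has depth $L$. Let $\mathbb{P}_\theta$ be the joint law of the
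observations, choices and output of a learner with $N$ samples. Then
\[
\mathrm{TV}(\mathbb{P}_\theta,\mathbb{P}_{-\theta})\le Np^L,
\qquad\text{and}\qquad
\mathrm{KL}(\mathbb{P}_\theta\|\mathbb{P}_{-\theta})\le64\,\theta^2Np^{L+1}
\quad\text{if }|\theta|\le\tfrac12 .
\]
\end{Lem}

\begin{proof}
Number the transitions consecutively across rollouts. Their coins $\xi$ are i.i.d.\ whatever
the learner does. At the start of any transition, the content is a multiple of $U^jy'$,
where $y'$ is an initial content or lies in the range of $V$, and $j$ counts the transitions
since the last reset or overwrite. If the content is not neutral then $j\ge L$, so the
previous $L$ coins all equal $1$. This has probability at most $p^L$.

Given the state and input, only $w_{t+1}$ has a law depending on $\theta$, and it is
independent of the other coordinates of $x_{t+1}$. Changing $\theta$ to $-\theta$ exchanges
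the laws of $\chi^+$ and $\chi^-$. If $y_t$ is neutral, the two inner products in
\eqref{eq:reg} are i.i.d., so the transition law is unchanged. We can therefore couple the
two experiments to agree until the first non-neutral content. A union bound gives the first
claim.

For the second, the divergence between the transition laws at any state is at most that
between the two laws of $(\chi^+,\chi^-)$. The divergence between Bernoulli laws with means
$q'$ and $q$ is at most $(q'-q)^2/(q(1-q))$. Here $|q'-q|=2p|\theta|$ and
$p/2\le q\le3/4$, so each coin contributes at most $32p\theta^2$. The expected number of
transitions from non-neutral contents is at most $Np^L$, and the chain rule gives the claim.
\end{proof}

\subsection{A Register of Quadratic Depth}

Let
\[
Y_\theta=\sum_{t\ge0}\gamma^t(U^t)^\T H_\theta U^t,\qquad
g_j=\sum_{t\ge0,\ j\mid t+1}\gamma^t=\frac{\gamma^{j-1}}{1-\gamma^j}.
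\]
Since $j\gamma^{j-1}\le n^2(1-\gamma^j)\le j$, we have
\begin{equation}\label{eq:g}
n^2/(2j)\le g_j\le n^2/j\qquad\text{for }1\le j\le n^2/2 .
\end{equation}

\begin{Lem}[Coprime cycles]\label{lem:cycles}
Let $e_1,\dots,e_k,f_1,\dots,f_{k+1}$ be distinct coordinate vectors of $\mathbb{R}^r$. Let
$U$ shift the $e_i$ forward cyclically, do the same to the $f_i$, and vanish on any remaining
coordinate. Let $h^\pm=\delta(e_k\pm f_{k+1})$, and let $V$ have range in
$\operatorname{span}\{e_1,f_1\}$. Then the register has depth $T-1$ for the axes
distribution, and
\[
e_1^\T Y_\theta e_1=g_k,\qquad f_1^\T Y_\theta f_1=g_{k+1},\qquad
e_1^\T Y_\theta f_1=\theta g_T .
\]
\end{Lem}

\begin{proof}
A vector is neutral unless its $e_k$ and $f_{k+1}$ entries are both nonzero. The vector
$U^jy_0$ has at most one nonzero entry. The vector $U^jVs$ can have both entries nonzero
only if $j+1$ is divisible by $k$ and by $k+1$, hence by $T$. The formulas follow from
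\[
H_\theta=e_ke_k^\T+f_{k+1}f_{k+1}^\T+\theta(e_kf_{k+1}^\T+f_{k+1}e_k^\T).\qedhere
\]
\end{proof}

Overwriting is what makes the depth quadratic. If inputs were added to the old content, a
learner could load the two cycles at different times and align them within $O(n)$ steps.

\section{Lower Bounds for Arbitrary Learners}\label{sec:lower}

In this section $m=1$, $Q=I$ and $R=1$.

\subsection{Rademacher Noise}\label{sec:rad}

\begin{Thm}[Hardness of approximation and stabilization]\label{thm:rad}
Let $n\ge8$ and let $\cP_0$ be the axes distribution. For each task below there are two
systems of the form \eqref{eq:scalar}, with two Rademacher noises, $\|M_t\|\le2$ and
$C(K^*)\le16n^6$, such that a learner succeeding with probability at least $3/4$ on each of
them needs
\[
N\ge2^{\,n^2/4-2n}
\]
samples. The two systems differ only in the sign of one entry of $A_2$.
\begin{itemize}
\item[(a)] Find $K$ with $C(K)\le2C(K^*)$. Here both systems also satisfy
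$C(0)\le16n^{12}$.
\item[(b)] Find a mean-square stabilizing $K$.
\end{itemize}
For the cube distribution the same holds with $N\ge2^{n/2-5}$, for two systems that differ
in the position of one entry of $A_2$.
\end{Thm}

\begin{proof}
\emph{The systems.} Take $p=1/2$ and $\theta=\pm1$. The state is
$x=(w,s,y)\in\mathbb{R}\times\mathbb{R}^2\times\mathbb{R}^r$, and we close the loop around
the register by
\[
s_{t+1}=(w_t,u_t).
\]
One of $\chi^\pm_t$ is identically $1$ and the other is $0$. The noises are therefore
$\delta_{t1}=2\xi_t-1$ and the sign $\delta_{t2}$ of the active vector $h_t^\pm$. Moreover,
\[
\|x_{t+1}\|^2\le w_t^2+u_t^2+2\max\{\|y_t\|^2,\|s_t\|^2\}+2\|y_t\|^2\le4\|\zeta_t\|^2 .
\]
Set $\rho=1-n^{-8}$ for (a) and $\rho=1$ for (b). We choose the register so that
\begin{equation}\label{eq:G}
G:=V^\T Y_\theta V=\rho\begin{bmatrix}1&\theta\tau\\ \theta\tau&1\end{bmatrix},
\qquad 1/n\le\tau\le1 .
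\end{equation}

For the axes, use Lemma \ref{lem:cycles} with
$V=\sqrt\rho\,[\,e_1/\sqrt{g_k}\ \ \ f_1/\sqrt{g_{k+1}}\,]$. The depth is $L=T-1$. By
\eqref{eq:g}, $\|V\|\le1$ and $\tau=g_T/\sqrt{g_kg_{k+1}}\ge1/(2\sqrt T)\ge1/n$. Also
$\tau\le1$ because $G\succeq0$.

For the cube, give both cycles length $k$ and take $h^+=\delta e_k$, $h^-=\delta f_k$ and
$V=\sqrt{\rho/g_k}\,[\,e_1+f_1\ \ \ e_1-f_1\,]$. A vector is neutral when its $e_k$ and $f_k$
entries have equal magnitude. Hence the depth is $L=k-1$, and \eqref{eq:G} holds with
$\tau=1$.

\emph{A drift identity.} Let $\Phi(x)=w^2+s^\T Gs+y^\T Y_\theta y\ge0$. Then
$1\le\E\Phi(x_0)\le3+2n^2\le3n^2$. From \eqref{eq:mom} and
$Y_\theta=H_\theta+\gamma U^\T Y_\theta U$,
\begin{equation}\label{eq:drift}
\E[\Phi(x_{t+1})\mid x_t,u_t]=\Phi(x_t)-(1-\rho)w_t^2+2\rho\theta\tau\,w_tu_t+\rho u_t^2 .
\end{equation}

\emph{A gain of small cost exists.} Suppose $u_t=aw_t$ with $|a|\le1$, and put
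$\Omega=\sum_t\E w_t^2\ge1$. Then $\sum_t\E\|s_t\|^2\le2+2\Omega\le4\Omega$. Since
$\E\|y_{t+1}\|^2\le\gamma\E\|y_t\|^2+\E\|s_t\|^2$, we also have
$\sum_t\E\|y_t\|^2\le n^2(n+4\Omega)$. The cost is thus at most $n^3+5n^2\Omega$.

For $a=-\theta\tau$, the drift in \eqref{eq:drift} is
$-(1-\rho+\rho\tau^2)w_t^2\le-\tau^2w_t^2$. Summing gives $\Omega\le3n^4$, so
$C(K^*)\le16n^6$. For $a=0$ in case (a), summing gives $\Omega\le3n^{10}$, so
$C(0)\le16n^{12}$.

\emph{A successful gain reveals $\theta$.} Let $K$ be any gain of finite cost, and let $K_w$
be its entry multiplying $w$. The coordinate $w_t$ is uncorrelated with $(s_t,y_t)$. For
$t=0$ this follows from $\Sigma_0=I$. For $t\ge1$ it holds because, given $x_{t-1}$, the
variable $w_t$ has mean zero and is independent of $(s_t,y_t)$. Hence
$\E[w_tu_t]=K_w\E w_t^2$. If $\theta K_w\ge0$, then summing \eqref{eq:drift} and using
$\E\Phi(x_t)\to0$ gives
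\[
1\le\E\Phi(x_0)\le(1-\rho)\sum_t\E w_t^2\le(1-\rho)C(K).
\]
This is impossible in case (b). In case (a) it gives $C(K)\ge n^8>2C(K^*)$.

Success therefore requires $\theta K_w<0$. These events are disjoint for $\theta=\pm1$, so
$\mathrm{TV}(\mathbb{P}_1,\mathbb{P}_{-1})\ge1/2$. Lemma \ref{lem:hide} yields
$N\ge2^{L-1}$, which implies both stated bounds.
\end{proof}

\begin{Rem}[The constant $z$]
Theorem \ref{thm:rad} does not contradict \cite[Theorem 5.1]{GMS}. The noise takes four
equally likely values per step, so for rollouts of length $\ell$ the hypothesis of that
theorem holds with $z=4^\ell$. Conversely, the rollout with $K=0$, $y_0=\sqrt n\,e_1$ and all
coins equal to $1$ forces $z\ge(2\gamma)^{\ell-1}/C(0)$. In case (a), with $K_0=0$, the
matrix norms, the noise support, $\|x_0\|$ and $C(K_0)$ are all polynomially bounded, and
accuracy $\epsilon=1$ would give a factor two approximation. No sample bound polynomial in
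these quantities alone can hold.
\end{Rem}

\subsection{Dependence on the Noise Bound, Accuracy and Confidence}\label{sec:fine}

\begin{Thm}[Minimax lower bounds]\label{thm:fine}
Let $n\ge8$, $b\ge4$, $\Lambda\ge3n^3$ and $\mu<1/4$. For each row of the table and every
$\epsilon\le\epsilon_0$,
\[
N^*\ \ge\ \Big(\frac{b^2}5\Big)^{L+1}\frac{\epsilon_0}{\epsilon}\log\frac1{4\mu}.
\]
\begin{center}
\begin{tabular}{llll}
 & $\cP_0$ & $L$ & $\epsilon_0$\\ \hline
(i) & sphere & $0$ & $10^{-6}n^{-8}$\\
(ii) & cube & $d-4$ & $10^{-6}n^{-8}$\\
(iii) & axes & $T-1$ & $10^{-6}n^{-8}$\\
(iv) & axes & $d-3n+5$ & $10^{-6}n^{-8(d+1)}$
\end{tabular}
\end{center}
Each bound already holds for a pair of systems with $C(0)\le3n^3$. In (i)--(iii) the pair
has the form \eqref{eq:scalar}, with the same matrices $A$, $A_i$ and $B$.
\end{Thm}

\begin{proof}
Take $p=5/b^2$ and a register of depth $L$ in which $V=v$ is a single column. The state is
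$x=(\sigma,s,y,w)$ with $\sigma$ and $s$ scalar, and
\[
\sigma_{t+1}=0,\qquad s_{t+1}=\sigma_t+u_t .
\]
Then $\|x_{t+1}\|^2\le2(\sigma_t^2+u_t^2+s_t^2)+5\|y_t\|^2/p\le b^2\|\zeta_t\|^2$, and
\eqref{eq:mom} gives $\|\E[M_t^\T M_t]\|\le3$. Define
\[
P_y=\sum_{t\ge0}\gamma^t(U^t)^\T(I+H_\theta)U^t,\qquad c_\theta=1+v^\T P_yv,\qquad
a_\theta=\frac{c_\theta}{1+c_\theta},
\]
and $P=\diag(1+a_\theta,c_\theta,P_y,1)$. We have $\|P_y\|\le3n^2$ and $1+c_\theta\le4n^2$.
By \eqref{eq:mom} and completion of the square,
\[
\|x_t\|^2+u_t^2+\E[x_{t+1}^\T Px_{t+1}\mid x_t,u_t]
=x_t^\T Px_t+(1+c_\theta)(u_t+a_\theta\sigma_t)^2 .
\]
Every gain that reads only $\sigma$ is stabilizing. Summing over $t$ shows that
$C(K^*)=\Tr P$ and $C(0)\le\Tr P+c_\theta\le3n^3$, so the system lies in
$\mathfrak S(b,\Lambda)$. Keeping only the square at $t=0$ shows that every gain satisfies
\begin{equation}\label{eq:gap}
C(K)-C(K^*)\ge(K_\sigma+a_\theta)^2,
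\end{equation}
where $K_\sigma$ is the entry multiplying $\sigma$.

Next, $c_\theta-c_{-\theta}=\theta\Delta$ with $\Delta=v^\T(Y_1-Y_{-1})v$. Suppose that
\begin{equation}\label{eq:Delta}
\Delta\ge384\,n^4\sqrt{\epsilon_0},
\end{equation}
and take $\theta=\frac18\sqrt{\epsilon/\epsilon_0}$. Then
$a_\theta-a_{-\theta}\ge\theta\Delta/(16n^4)\ge3\sqrt\epsilon$. By \eqref{eq:gap}, no gain is
$\epsilon$-optimal for both $\theta$ and $-\theta$. The Bretagnolle--Huber inequality
\cite[Theorem 14.2]{LS} states that
$\mathbb{P}(\mathcal E^c)+\mathbb{Q}(\mathcal E)\ge\frac12e^{-\mathrm{KL}(\mathbb{P}\|\mathbb{Q})}$
for every event $\mathcal E$. With Lemma \ref{lem:hide} it gives
\[
\log\frac1{4\mu}\le64\,\theta^2Np^{L+1}=\frac{\epsilon}{\epsilon_0}Np^{L+1},
\]
which is the claim. It remains to exhibit the registers. For \eqref{eq:Delta} it suffices
that $\Delta\ge1/2$ in (i)--(iii) and $\Delta\ge n^{-4d}$ in (iv).

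(i) Take $U=0$, $v=e_1$, $h^+=\delta e_1$ and $h^-=0$. Depth $0$ imposes no condition, and
$\Delta=1$.

(ii) Let $U$ map $e_1\mapsto e_2\mapsto\dots\mapsto e_{r-1}\mapsto0$ and fix $e_r$. Take
$v=e_1$, $h^+=\delta e_{r-1}$ and $h^-=\delta e_r$. For $j<r-2$, the last two entries of
$U^jy_0$ have magnitude $1$ and those of $U^jv$ vanish. The depth is $r-2=d-4$, and
$\Delta=\gamma^{r-2}\ge1/2$.

(iii) Use Lemma \ref{lem:cycles} with $v=(e_1+f_1)/\sqrt2$. Then $\Delta=2g_T\ge1$.

(iv) Let $q_1<\dots<q_r$ be the first $r$ primes, so that $q_r\le r^2$. Take
$U=\diag(q_i/q_r)$ and $v=(1,\dots,1)/\sqrt r$. The $D=\binom r2=d-3n+6$ numbers
$\nu_{ij}=q_iq_j/q_r^2$, $i<j$, lie in $(0,1)$ and are separated by at least $n^{-4}$. Put
\[
\beta_{ij}=\prod_{(i',j')\ne(i,j)}(\nu_{ij}-\nu_{i'j'})^{-1},
\qquad\text{so that}\qquad|\beta_{ij}|\le n^{4(D-1)} .
\]
Expansion in partial fractions gives
\begin{equation}\label{eq:pf}
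\sum_{t\ge0}\lambda^t\sum_{i<j}\beta_{ij}\nu_{ij}^t
=\frac{\lambda^{D-1}}{\prod_{i<j}(1-\lambda\nu_{ij})}\qquad(|\lambda|\le1).
\end{equation}
Let $X$ be symmetric with zero diagonal and $X_{ij}=n^{-4D}\beta_{ij}$ for $i<j$, so
$\|X\|\le1$. Take $h^\pm=(I\pm X)^{1/2}\omega$ with $\omega$ uniform on the unit sphere of
$\mathbb{R}^r$. By rotation invariance, $y$ is neutral whenever $y^\T Xy=0$. This covers
$U^ty_0$, which has at most one nonzero entry. Moreover,
\[
(U^tv)^\T XU^tv=\tfrac2r\,n^{-4D}\sum_{i<j}\beta_{ij}\nu_{ij}^t
\]
vanishes for $t<D-1$ by \eqref{eq:pf}, so the depth is $D-1$. Finally
$H_1-H_{-1}=2X/r$, and \eqref{eq:pf} at $\lambda=\gamma$ gives
$\Delta\ge4r^{-2}n^{-4D}\gamma^{D-1}\ge n^{-4d}$.
\end{proof}

\subsection{Gaussian Noise}\label{sec:gauss}

The register erases its content exactly, which uses atoms in the noise distribution. Atoms
are not needed for an exponential bound, because a noiseless copy of a signal can mask the
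noisy one.

\begin{Thm}[Hardness under Gaussian noise]\label{thm:gauss}
Let $n=4k+1$ with $k\ge1$, and let $\cP_0$ be the axes distribution. There are two systems of
the form \eqref{eq:scalar}, with four standard Gaussian noises, matrices of norm $O(1)$ and
$C(K^*)=O(n^2)$, such that a learner stabilizing each with probability at least $3/4$ needs
$N\ge\frac13(\pi/2)^{(k-1)/2}$ samples.
\end{Thm}

\begin{proof}
The state consists of $w\in\mathbb{R}$ and $y^j,\bar y^j\in\mathbb{R}^2$ for $1\le j\le k$.
For $\theta=\pm1$ and $1\le j<k$, let
\begin{gather*}
y^1_{t+1}=\bar y^1_{t+1}=(w_t,u_t),\qquad y^{j+1}_{t+1}=\delta_{t1}y^j_t,\qquad
\bar y^{j+1}_{t+1}=\bar y^j_t,\\
\sqrt2\,w_{t+1}=\delta_{t2}\langle(1,\theta),y^k_t\rangle
+\langle(\delta_{t3},\delta_{t4}),\bar y^k_t\rangle .
\end{gather*}
Put $\psi_\theta(y,\bar y)=\frac12\big(\langle(1,\theta),y\rangle^2+\|\bar y\|^2\big)$. The
function $\Phi=w^2+\sum_j\psi_\theta(y^j,\bar y^j)$ satisfies \eqref{eq:drift} with $\rho=1$
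and $\tau=1/2$, and $\E\Phi(x_0)=2k+1$. Under $u_t=-\theta w_t/2$ we get
$\Omega=\sum_t\E w_t^2\le4(2k+1)$. Each of the $2k$ blocks then contributes at most
$2k+2\Omega$ to the cost, so $C(K^*)=O(n^2)$. As in Theorem \ref{thm:rad}, every stabilizing
gain has $\theta K_w<0$.

Given the state, $w_{t+1}$ is centered Gaussian with variance
$\psi_\theta(y_t^k,\bar y_t^k)$. At times $t<k$ of a rollout, $y_t^k$ has at most one nonzero
entry, so the variance does not depend on $\theta$. At later times $y^k_t=\Xi\,\bar y^k_t$,
where $\Xi$ is the product of the first noise over the previous $k-1$ transitions. Then
$|\psi_1-\psi_{-1}|\le2\Xi^2\min\{\psi_1,\psi_{-1}\}$.

Comparing densities shows that centered Gaussians with variances $0<a\le a'$ are within
total variation distance $1-\sqrt{a/a'}\le(a'-a)/a'$. The two transition laws are thus within
$\min\{1,2\Xi^2\}\le\sqrt2\,|\Xi|$. Coupling the experiments one transition at a time gives
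\[
\tfrac12\le\mathrm{TV}(\mathbb{P}_1,\mathbb{P}_{-1})\le\sqrt2\,N\,\E|\Xi|
=\sqrt2\,N(2/\pi)^{(k-1)/2}.\qedhere
\]
\end{proof}

\section{A Matching Upper Bound in the Model-Based Setting}\label{sec:upper}

The following learner shows that the defect limits how much can be concealed. It uses
rollouts of length $d+1$ and needs no stabilizing gain. We make no claim about its running
time.

\medskip
\noindent\textbf{Algorithm 1} (Moment matching with tolerance $\eta_0$).
\begin{enumerate}
\item In each rollout, apply $u_0\sim\mathcal N(0,I_m)$ and $u_1=\dots=u_d=0$. Record the
array
\[
\Psi=\big((x_{t+1}x_{t+1}^\T)\otimes(\zeta_0\zeta_0^\T)\big)_{t=0}^d .
\]
\item Collect $\lceil8\log(1/\mu)\rceil$ groups of
$\lceil4b^{2d+2}\Lambda^{d+17}/\eta_0^2\rceil$ rollouts, and average $\Psi$ within each group.
\item Select a system in $\mathfrak S(b,\Lambda)$ for which $\E\Psi$ is at Euclidean distance
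less than $\eta_0$ from more than half of the averages. Output its optimal gain, or $0$ if
there is no such system.
\end{enumerate}

\begin{Thm}[Minimax upper bound]\label{thm:upper}
Let $\cP_0$ have defect $d$ and satisfy \eqref{eq:P0}. Let $\epsilon\le1$ and $\mu\le1/2$.
With $\eta_0=\frac12\Lambda^{-21(d+1)-2}\sqrt\epsilon$, Algorithm 1 returns an
$\epsilon$-optimal gain with probability at least $1-\mu$ on every system in
$\mathfrak S(b,\Lambda)$. Consequently
\[
N^*\le b^{2(d+1)}\,\Lambda^{73(d+1)}\,\frac1\epsilon\log\frac1\mu .
\]
\end{Thm}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{Cor}[Sample complexity for the sphere, cube and axes]\label{cor}
Let $n\ge8$, $m=1$, $Q=I$, $R=1$ and $\mu\le1/8$, and let $\cP_0$ be one of the distributions
in Example \ref{ex:three}.
\begin{itemize}
\item[(a)] If $b=\Lambda\ge n^{16}$ and $\epsilon\le10^{-6}n^{-8}$, then
\[
\Lambda^{(d+1)/7}\ \le\ \frac{\epsilon\,N^*}{\log(1/\mu)}\ \le\ \Lambda^{75(d+1)} .
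\]
\item[(b)] Fix $n$, $\mu$, $\Lambda\ge3n^3$ and $\epsilon\le10^{-6}n^{-8(d+1)}$. As
$b\to\infty$, the order of $N^*$ is $b^2$ for the sphere, between $b^{2n-8}$ and $b^{2n}$ for
the cube, and between $b^{n^2-7n+12}$ and $b^{n^2-n+2}$ for the axes.
\end{itemize}
\end{Cor}

\begin{proof}
The upper bounds are Theorem \ref{thm:upper}. For (a), use rows (i)--(iii) of Theorem
\ref{thm:fine}, together with $L+1\ge(d+1)/7$, $\log\frac1{4\mu}\ge\frac13\log\frac1\mu$ and
$\Lambda\epsilon_0\ge15$. For (b), use rows (i), (ii) and (iv).
\end{proof}

\section{Conclusions}

Bounded noise, a well-conditioned initial covariance and a stabilizing gain of moderate cost
do not make LQR with multiplicative noise learnable from polynomially many samples. The
guarantee of \cite{GMS} therefore needs some further parameter, such as $z$. For learners
that observe the state, the defect of the initial distribution can take over this role, and
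the resulting exponent is of the right order for the sphere, the cube and the axes.

Some gaps remain. For constant $b$ and polynomial $\Lambda$, our bounds for the axes are
$2^{\Omega(n^2)}$ and $2^{O(n^2\log n)}$. We do not know whether Gaussian noise admits a lower
bound with quadratic exponent. Our upper bound also does not apply to learners that see only
rollout costs.

\appendix
\section{Analysis of moment matching}\label{app}

The system need not be identifiable from the data. We show instead that two systems which
nearly agree on rollouts of length $d+1$ nearly agree on the quantities needed for control.
The first step bounds a resolvent by finitely many powers.

\begin{Lem}[Extrapolation]\label{lem:extra}
Let $\cV$ have codimension $d$ in a finite-dimensional Euclidean space. Let $\cL_0,\cL$ be
linear operators such that $\cL-\cL_0$ has range in $\cV$. Suppose $\|\cL_0\|\le\kappa$ and
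$\|(I-\cL)^{-1}\|\le\kappa$, where $\kappa\ge d+2$. If a linear map $\cD$ into a Euclidean
space satisfies $\|\cD\cL_0^tv\|\le\eta\|v\|$ for all $v\in\cV$ and $0\le t\le d$, then
\[
\|\cD(I-\cL)^{-1}v\|\le(8\kappa^3)^{d+1}\eta\|v\|\qquad\text{for all }v\in\cV .
\]
\end{Lem}

\begin{proof}
Complexify the spaces, which preserves operator norms. Let $\Pi$ be the orthogonal projection
onto $\cV$, and put $\Gamma=(I-\Pi)\cL_0=(I-\Pi)\cL$. The identity
$\Gamma^t=\cL_0^t-\sum_{j<t}\cL_0^{t-1-j}\Pi\cL_0\Gamma^j$ gives
\begin{equation}\label{eq:pow}
\|\cD\Gamma^tv\|\le(1+\kappa+\dots+\kappa^t)\eta\|v\|\le2\kappa^t\eta\|v\|
\qquad(v\in\cV,\ t\le d).
\end{equation}

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Gamma$ on $\cV^\perp$, so
$|\lambda_i|\le\kappa$. Split $[0,1/(2\kappa)]$ into $d+1$ equal intervals. One of them has
no number $|\lambda_i-1|$ in its interior; call its midpoint $\varrho$. On the circle
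$|\lambda-1|=\varrho$ we have $|\lambda-\lambda_i|\ge1/(4\kappa^2)$ for all $i$. On the disc
$|\lambda-1|\le1/(2\kappa)$ we have $\|(\lambda-\cL)^{-1}\|\le2\kappa$.

For $\lambda$ on the circle and $v\in\cV$, put $w=(\lambda-\cL)^{-1}v$. Applying $I-\Pi$ to
$(\lambda-\cL)w=v$ gives $(\lambda-\Gamma)(I-\Pi)w=\Gamma\Pi w$. Hence
\[
w=\Pi w+\Bigg(\sum_{j=1}^d
\frac{\prod_{i<j}(\Gamma-\lambda_i)}{\prod_{i\le j}(\lambda-\lambda_i)}\Bigg)\Gamma\Pi w .
\]
Indeed, the product of $\lambda-\Gamma$ with the sum telescopes, and equals the identity on
$\cV^\perp$ by the Cayley--Hamilton theorem. Expanding the numerators and using
\eqref{eq:pow},
\[
\|\cD w\|\le\eta\|w\|\sum_{j=0}^d(2\kappa)^j(4\kappa^2)^j
\le4\kappa(8\kappa^3)^d\eta\|v\| .
\]
The map $\lambda\mapsto\cD(\lambda-\cL)^{-1}v$ is holomorphic on the disc, so its value at
$1$ is its mean over the circle and obeys the same bound.
\end{proof}

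We apply this to second moments of $\zeta_t$. Write $W=\diag(Q,R)$ and
$J_K=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. On symmetric matrices define
\[
\cG(Z)=\E[M_tZM_t^\T],\qquad\cL_K(Z)=J_K\cG(Z)J_K^\T,\qquad\cF_K(X)=\cG(J_KXJ_K^\T).
\]
In the class $\mathfrak S(b,\Lambda)$ we have
$\|\cL_0\|=\|\cG\|\le\E\|M_t\|_F^2\le\Lambda^2$. Let $\cV$ consist of the symmetric matrices
of order $n+m$ whose upper left $n\times n$ block is orthogonal to $\cH$. It has codimension
$d$. It contains the range of $\cL_K-\cL_0$ for every $K$, since that block vanishes on this
range.

For a stabilizing $K$, let
\[
\Sigma_K=\sum_{t\ge0}\cF_K^t(I),\qquad P_K=\sum_{t\ge0}(\cF_K^*)^t(J_K^\T WJ_K),\qquad
S_K=W+\cG^*(P_K),
\]
where the star denotes the adjoint. Then $P_K=J_K^\T S_KJ_K$ and
$C(K)=\Tr P_K=\langle W,J_K\Sigma_KJ_K^\T\rangle$. Summing the powers of $\cL_K$ gives
\begin{equation}\label{eq:res}
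(I-\cL_K)^{-1}Z=Z+J_K\sum_{t\ge0}\cF_K^t(\cG Z)\,J_K^\T,\qquad
\langle S_K,Z\rangle=\langle W,(I-\cL_K)^{-1}Z\rangle .
\end{equation}
The second term in the first formula lies between $\pm\|\cG Z\|\,J_K\Sigma_KJ_K^\T$ in the
semidefinite order. Its Frobenius norm is therefore at most $\|\cG Z\|\,C(K)$, and
\begin{equation}\label{eq:resnorm}
\|(I-\cL_K)^{-1}\|\le1+\Lambda^2C(K).
\end{equation}

Let $E_K=[0\ \ I]S_KJ_K$, and let $R_K\succeq I$ be the lower right $m\times m$ block of
$S_K$. For stabilizing $K'$, the relation $\cF_{K'}(\Sigma_{K'})=\Sigma_{K'}-I$ gives
\begin{align*}
C(K')-C(K)&=\langle J_{K'}^\T S_KJ_{K'}-P_K,\Sigma_{K'}\rangle\\
&=\Tr\big[\Sigma_{K'}\big(2(K'-K)^\T E_K+(K'-K)^\T R_K(K'-K)\big)\big].
\end{align*}
First-order optimality and completion of the square now yield
\begin{equation}\label{eq:PL}
E_{K^*}=0,\qquad C(K)-C(K^*)\le\|\Sigma_{K^*}\|\,\|E_K\|_F^2\le\Lambda\|E_K\|_F^2 .
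\end{equation}
This is the argument of \cite[Lemmas 3.3 and 3.5]{GMS}, repeated because we allow
$\widetilde A_t$ and $\widetilde B_t$ to be dependent.

\begin{Lem}[Certainty equivalence from short rollouts]\label{lem:ce}
Consider two systems in $\mathfrak S(b,\Lambda)$, the second marked by hats, with
\[
\|(\cG\cL_0^t-\widehat\cG\widehat\cL_0^t)Z\|_F\le\eta\|Z\|_F\qquad(Z\in\cV,\ 0\le t\le d).
\]
If $\Lambda^{21(d+1)}\eta\le1$, then an optimal gain $K$ of the second system satisfies
$C(K)-C(K^*)\le\Lambda^{42(d+1)}\eta^2$ on the first.
\end{Lem}

\begin{proof}
Put $\cD=\cG-\widehat\cG$. For $t\ge1$,
\[
\cD\widehat\cL_0^tZ=(\cG\cL_0^t-\widehat\cG\widehat\cL_0^t)Z
-\cG\big(J_0[(\cG\cL_0^{t-1}-\widehat\cG\widehat\cL_0^{t-1})Z]J_0^\T\big).
\]
Thus $\|\cD\widehat\cL_0^tZ\|_F\le(1+\Lambda^2)\eta\|Z\|_F$ for $Z\in\cV$ and $0\le t\le d$.
By \eqref{eq:resnorm}, Lemma \ref{lem:extra} applies to $\widehat\cL_0$ and $\widehat\cL_K$
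with $\kappa=2\Lambda^3$. Since $\Lambda\ge2$, we have $8\kappa^3\le\Lambda^{15}$, and so
\begin{equation}\label{eq:key}
\|\cD(I-\widehat\cL_K)^{-1}Z\|_F\le\eta_1\|Z\|_F\quad(Z\in\cV),\qquad
\eta_1:=\Lambda^{18(d+1)}\eta\le\Lambda^{-3}.
\end{equation}

We first show that $K$ stabilizes the first system. The matrix $Z=J_KJ_K^\T$ lies in $\cV$,
because $I=\E[x_0x_0^\T]$ is orthogonal to $\cH$. It satisfies
$\|Z\|_F\le\|J_K\|_F^2\le\widehat C(K)\le\Lambda$ and
$(I-\widehat\cL_K)^{-1}Z=J_K\widehat\Sigma_KJ_K^\T$. By \eqref{eq:key},
$\|\cF_K(\widehat\Sigma_K)-\widehat\cF_K(\widehat\Sigma_K)\|\le1/2$. Therefore
\[
\widehat\Sigma_K=I+\widehat\cF_K(\widehat\Sigma_K)\succeq\tfrac12I+\cF_K(\widehat\Sigma_K).
\]
Iterating gives $\Sigma_K\preceq2\widehat\Sigma_K$. Hence $K$ is stabilizing and
$\|P_K\|_F\le C(K)\le2\Lambda$.

By \eqref{eq:res} and the resolvent identity,
\[
\langle S_K-\widehat S_K,Z\rangle
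=\langle S_K,(\cL_K-\widehat\cL_K)(I-\widehat\cL_K)^{-1}Z\rangle
=\langle P_K,\cD(I-\widehat\cL_K)^{-1}Z\rangle .
\]
So the projection of $S_K-\widehat S_K$ onto $\cV$ has norm at most $2\Lambda\eta_1$. This
projection leaves the last $m$ rows unchanged. As $\widehat E_K=0$ and
$\|J_K\|^2\le\Lambda$, we get $\|E_K\|_F^2\le4\Lambda^3\eta_1^2$. By \eqref{eq:PL}, the
suboptimality is at most $4\Lambda^4\eta_1^2\le\Lambda^{42(d+1)}\eta^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\cM(Z)=\E[(\zeta_0^\T Z\zeta_0)\,\zeta_0\zeta_0^\T]$. This operator is self-adjoint with
range in $\cV$. For $Z\in\cV$ with blocks $Z_{ij}$, conditioning on $x_0$ gives
\[
\langle Z,\cM Z\rangle=a+4\|Z_{12}\|_F^2+2\|Z_{22}\|_F^2,\qquad
a:=\E(x_0^\T Z_{11}x_0+\Tr Z_{22})^2 .
\]
By \eqref{eq:P0}, $\|Z_{11}\|_F^2\le2\Lambda(a+m\|Z_{22}\|_F^2)$. It follows that
$\|Z\|_F^2\le\Lambda^2\langle Z,\cM Z\rangle$, so $\cM$ is invertible on $\cV$ with inverse of
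norm at most $\Lambda^2$.

Identify the $t$-th component of $\Psi$ with the rank-one operator
$Z\mapsto(\zeta_0^\T Z\zeta_0)\,x_{t+1}x_{t+1}^\T$, whose expectation is $\cG\cL_0^t\cM$. We
have
\[
\E[\|x_{t+1}\|^4\mid\zeta_t]\le b^2\Lambda\|\zeta_t\|^4,\qquad
\E\|\zeta_0\|^8\le8(\Lambda^4+105m^4)\le\Lambda^{14},\qquad d+1\le\Lambda^2 .
\]
Hence $\E\|\Psi\|^2\le b^{2d+2}\Lambda^{d+17}$. By Chebyshev's inequality, each group average
is at distance less than $\eta_0$ from $\E\Psi$ with probability at least $3/4$. By
Hoeffding's inequality, more than half of them are, with probability at least $1-\mu$.

On this event the true system qualifies in step 3. Some group average is close to both the
true and the selected system, so their values of $\E\Psi$ differ by at most $2\eta_0$.
Composing with the inverse of $\cM$ verifies the hypothesis of Lemma \ref{lem:ce} with
$\eta=2\Lambda^2\eta_0=\Lambda^{-21(d+1)}\sqrt\epsilon$. The output is therefore
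$\epsilon$-optimal. The number of transitions is at most
\[
\Lambda^2\cdot10\log(1/\mu)\cdot17\,b^{2d+2}\Lambda^{d+21+42(d+1)}\epsilon^{-1}
\le b^{2(d+1)}\Lambda^{73(d+1)}\epsilon^{-1}\log(1/\mu).\qedhere
\]
\end{proof}

\end{document}
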